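# THE MINIMAX GAP FOR THE NEYMAN-PEARSON ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the Neyman-Pearson error of a discriminant whose threshold is adjusted to an unknown pair of densities in a convex set. The minimax principle conjectured for this error by L. K. Jones is shown to be false, and the extent of its failure is determined. At a fixed level, the largest min-max error compatible with a max-min error of at most $w$ is asymptotic to $w\log(1/w)/\log\log(1/w)$ as $w\to0$. One randomized discriminant meets the upper bound at all levels at once.

## I. Introduction

An observation $x$ is either of type 1, with density $p_1$, or of type 2, with density $p_2$. All densities are taken with respect to one σ-finite measure $\nu$. We classify $x$ by comparing a discriminant $L(x)$ with a threshold $t$. In the Neyman-Pearson problem at level $\beta$ $(0<\beta<1)$, the threshold is fixed by $\mathrm{Prob}_1\{L>t\}=\beta$, and the error for the pair $p=(p_1,p_2)$ is

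$$\mathcal E^\beta(L;p)=\mathrm{Prob}_2\{L\le t\}.$$

When $p$ is known, the likelihood ratio $p_2/p_1$ minimizes this error.

Suppose we know only that $p$ belongs to a convex set $\Delta$ of pairs. Put

$$W(\beta)=\sup_{p\in\Delta}\inf_L\mathcal E^\beta(L;p),\qquad V(\beta)=\inf_L\sup_{p\in\Delta}\mathcal E^\beta(L;p).$$

Clearly $W\le V$. Finding $W$ is the Neyman-Pearson form of the dual problem of Jones [1]. In $V$ the discriminant is chosen in advance, but its threshold follows the true pair. This describes a detector whose statistic is fixed by design and whose false alarm rate is calibrated in the field.

Jones gave a minimax principle for the total probability of error. He used any class of continuous discriminants containing an optimal one for each pair, and assumed:

**(H)** The densities are positive and continuous on $R^d$, and depend continuously, in the sup norm, on a parameter in a compact Euclidean set.

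He obtained $V=W$ when all pairs share the same $p_1$, and conjectured that this last restriction is unnecessary. We ask how large $V$ can be for a given $W$. Two kinds of uncertainty must be distinguished.

**Example 1. The Mixture Problem**

One density is known and the other is an unknown mixture of given densities. Here $\Delta$ is a product $\Delta_1\times\Delta_2$.

**Example 2. The Problem of Two Environments**

Each observation arises in one of two environments, with an unknown probability common to both types. Here $\Delta$ is the segment joining two pairs $p$ and $q$. On the points $1,2,3,4$ we take

$$7p_1=(2,1,0,4),\quad 7p_2=(4,2,1,0),\qquad 7q_1=(0,2,1,4),\quad 7q_2=(4,1,0,2).$$

A smoothed form of Example 2 disproves the conjecture. Our main result is that, for each fixed $\beta$,

$$\sup\{V(\beta):\ \Delta\text{ convex},\ W(\beta)\le w\}\ \sim\ w\,\ell(w)\quad(w\to0),\qquad \ell(w)=\frac{\log(1/w)}{\log\log(1/w)}.\tag{1}$$

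Thus $V/W$ is unbounded, but grows very slowly. If the level may be exceeded by a factor $1+\epsilon$, the ratio becomes bounded, and the best bound is asymptotic to $\ell(\epsilon)$ as $\epsilon\to0$. If the threshold must also be fixed in advance, the worst error is instead of order $\sqrt w$. For product sets, we show that using one randomized discriminant for all levels costs a constant factor, and that the critical constant is $e$.

The standard theory of minimax tests concerns product sets. There, equality at a single level is classical; see [2], [3]. Huber and Strassen [4] showed that one likelihood ratio is minimax at every level when both factors are given by 2-alternating capacities. For other convex factors, the Hellinger method of Le Cam and Birgé gives one statistic with an error bound of the order of the square root of the optimum; see [5]. Our arguments turn on whether optimal tests can be nested. The corresponding question for the $K$-functional was studied by Cwikel and Keich [6], who showed that nesting can fail. Combining solutions along a geometric scale, shifting that scale at random, and the resulting constant $e$ are ideas from online bidding [7]. We know of no earlier resolution of the conjecture or estimate of the form (1).

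Section II gives the condition which replaces the conjecture. Sections III and IV prove the two halves of (1). Section V treats fixed thresholds and product sets. The Appendix carries the counterexample and (1) over to the setting (H).

## II. Discriminant Functions and a Nesting Principle

A *test* is a measurable function $\phi$ with values in $[0,1]$, giving the probability of deciding type 2. Its errors are

$$a(\phi,p)=\int\phi\,p_1\,d\nu,\qquad b(\phi,p)=\int(1-\phi)\,p_2\,d\nu.$$

The tests form a convex, weak\* compact subset of $L^\infty(\nu)$.

We allow a discriminant $L(x,\omega)$ to use an independent chance device $\omega$. Its *threshold tests* are

$$x\mapsto \mathrm{Prob}_\omega\{L>t\}+\theta\,\mathrm{Prob}_\omega\{L=t\},\qquad -\infty\le t\le\infty,\quad 0\le\theta\le1.$$

We define $\mathcal E^\beta(L;p)$ as the least $b$ among the threshold tests with $a\le\beta$. This agrees with Section I when $p_1>0$ and an exact threshold exists. Every test $\phi$ is a threshold test of the indicator of $\{U\le\phi(x)\}$, with $U$ uniform on $(0,1)$. Hence $\inf_L\mathcal E^\beta(L;p)$ is the usual Neyman-Pearson optimum.

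The threshold tests of $L$ are totally ordered. Fix a strictly positive probability density $g$. For $0\le s\le1$, choose a threshold test $\chi_s$ with $\int\chi_sg\,d\nu=s$, taking $\chi_0=0$ and $\chi_1=1$. Up to null sets these are all the threshold tests. They increase with $s$, and their errors are continuous in $s$ because $\int|\chi_s-\chi_{s'}|g\,d\nu=|s-s'|$.

**Theorem 1.** *Let $\Delta$ be convex, $0<\beta<1$ and $\gamma\ge0$. For $\lambda>0$ consider the condition*

$$a(\psi_\lambda,p)+\lambda\, b(\psi_\lambda,p)\le\beta+\lambda\gamma\qquad\text{for all }p\in\Delta.\tag{$*$}$$

*(i) $W(\beta)\le\gamma$ if and only if for each $\lambda$ some test $\psi_\lambda$ satisfies $(*)$.*

*(ii) Some discriminant has $\mathcal E^\beta(L;p)\le\gamma$ for all $p\in\Delta$ if and only if these tests can be chosen pointwise nondecreasing in $\lambda$.*

**Proof.** (i) Sion's theorem [8] gives $\min\sup=\sup\min$ for a separately continuous, separately affine function on a product of convex sets, when the minimizing set is compact. If $W(\beta)\le\gamma$, then $\min_\phi(a+\lambda b)\le\beta+\lambda\gamma$ for each $p$, and $(*)$ follows.

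Conversely, fix $p$. The attainable points $(a,b)$ form a compact convex set. If this set missed the quadrant $\{a\le\beta,\ b\le\gamma\}$, a line with nonnegative normal would separate them strictly. Since the set is bounded, both coordinates of the normal could be taken positive. This contradicts $(*)$.

(ii) Suppose $L$ has error at most $\gamma$ on $\Delta$. If $a(\chi_s,p)>\beta$, then every threshold test of level $\beta$ for $p$ lies below $\chi_s$, so $b(\chi_s,p)\le\gamma$. Therefore the convex set

$$\{(a(\chi_s,p)-\beta,\ b(\chi_s,p)-\gamma):p\in\Delta\}$$

misses the open positive quadrant. By separation there is a $\theta\in[0,1]$ with

$$(1-\theta)\big(a(\chi_s,p)-\beta\big)+\theta\big(b(\chi_s,p)-\gamma\big)\le0\qquad\text{for all }p\in\Delta.$$

Let $\Theta(s)$ be the interval of all such $\theta$. The graph of $\Theta$ is closed, $0\in\Theta(0)$, and $1\in\Theta(1)$.

Let $s(\theta)$ be the least $s$ for which $\Theta(s)$ meets $[\theta,1]$. It is nondecreasing in $\theta$. The interval $\Theta(s(\theta))$ also meets $[0,\theta]$. This is clear if $s(\theta)=0$, and otherwise follows by letting $s\uparrow s(\theta)$. Hence $\theta\in\Theta(s(\theta))$, and we may take $\psi_\lambda=\chi_{s(\lambda/(1+\lambda))}$.

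Conversely, given nondecreasing tests satisfying $(*)$, put

$$L=\exp\big(-\inf\{\lambda:U\le\psi_\lambda(x)\}\big).$$

Its threshold tests include all one-sided limits of the $\psi_\lambda$, and all mixtures of $\psi_{\lambda-}$ and $\psi_{\lambda+}$. Fix $p$, and let $\lambda^*=\sup\{\lambda:a(\psi_\lambda,p)\le\beta\}$, with $\sup\emptyset=0$.

If $0<\lambda^*<\infty$, some mixture of $\psi_{\lambda^*-}$ and $\psi_{\lambda^*+}$ has $a=\beta$. It satisfies $(*)$ at $\lambda^*$, so it has $b\le\gamma$. If $\lambda^*=\infty$, every $\psi_\lambda$ has $a\le\beta$ and $b\le\gamma+\beta/\lambda$, and we let $\lambda\to\infty$. If $\lambda^*=0$, every $\psi_\lambda$ has $b\le\gamma$ and $a\le\beta+\lambda\gamma$, and we let $\lambda\to0$. ∎

**Corollary 1.** *In Example 2, $W(2/7)\le2/7$ and $V(2/7)\ge1/3$. The conjecture of [1] fails for a segment of pairs of normal mixtures on the line which satisfies (H).*

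**Proof.** The indicator of $\{1,3\}$ has $7(a,b)=(2,2)$ under $p$ and $(1,3)$ under $q$. The indicator of $\{1,2\}$ has $(3,1)$ and $(2,2)$. With $\beta=\gamma=2/7$, the first satisfies $(*)$ for $\lambda\le1$ and the second for $\lambda\ge1$. Thus $W(2/7)\le2/7$.

Now let a discriminant have error at most $\gamma$ on the segment, and take $\psi_{1/2}\le\psi_2$ from Theorem 1. Direct substitution gives

$$4+7\gamma\ \ge\ 7\big(2a(\psi_{1/2},p)+b(\psi_{1/2},p)\big)\ \ge\ 7-\psi_{1/2}(3),$$

$$2+14\gamma\ \ge\ 7\big(a(\psi_2,q)+2b(\psi_2,q)\big)\ \ge\ 6+\psi_2(3).$$

Adding, we obtain $21\gamma\ge7$. The last assertion follows from part A of the Appendix. ∎

## III. One Discriminant for All Levels

We shall force a sequence of tests to be nested by intersecting them. Each additional test adds to the probability of a miss, so the sequence should be sparse. A sparse sequence, however, makes interpolation between its members expensive. Factorial spacing balances the two losses. Throughout this section $\Delta$ is convex.

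**Lemma 1.** *For each $0<m\le1$ there is a test such that, for all $p\in\Delta$, all $\beta$, and all $w\ge W(\beta)$,*

$$b\le m\qquad\text{and}\qquad b\le(1-A)m+Aw,\quad\text{where }A=a/\beta.\tag{2}$$

*For $m=1$ the zero test will do.*

**Proof.** Put $\sigma_\beta=(m-W(\beta))_+/\beta$, and let $\Phi_\beta$ be the set of tests with $b+\sigma_\beta a\le m$ on $\Delta$. If $\sigma_\beta=0$, it contains the test 1. Otherwise it is nonempty by Theorem 1(i), with $\gamma=W(\beta)$ and $\lambda=1/\sigma_\beta$. The sets $\Phi_\beta$ are weak\* compact and totally ordered by inclusion, so they have a common member. This member satisfies (2). The last assertion is immediate. ∎

Let $1=m_1>m_2>\cdots>0$ be summable. Let $\phi_k$ be the test of Lemma 1 for $m_k$, with $\phi_1=0$. Define

$$J=\sup\{k:\phi_k(x)<U\},\qquad L=1/J,\tag{3}$$

where $1/\infty=0$. Thus $J$ is the index of the last test which decides type 1.

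**Lemma 2.** *Fix $p\in\Delta$, a level $\beta$, and $w\ge W(\beta)$. Either $\mathcal E^\beta(L;p)=0$, or there is a largest $j$ with $a(\phi_j,p)\le\beta$ and*

$$\mathcal E^\beta(L;p)\le\min\Big(m_j,\ \frac{m_j}{m_{j+1}}\,w\Big)+\sum_{k>j}\min(m_k,w).\tag{4}$$

**Proof.** Write $A_k=a(\phi_k,p)/\beta$ and $b_k=b(\phi_k,p)$. The threshold tests of $L$ include $\psi_j=\inf_{k\ge j}\phi_k$ and all mixtures of $\psi_j$ and $\psi_{j+1}$. We have

$$a(\psi_j,p)\le\beta A_j,\qquad b(\psi_j,p)\le\sum_{k\ge j}b_k\le\sum_{k\ge j}m_k.$$

If $A_j\le1$ for infinitely many $j$, the error is therefore zero. Otherwise, since $A_1=0$, there is a largest such $j$.

For $k>j$ we have $A_k>1$, so (2) gives $b_k\le\min(m_k,w)$. Choose $\theta\in(0,1]$ with $\theta A_j+(1-\theta)A_{j+1}=1$. The test $\theta\psi_j+(1-\theta)\psi_{j+1}$ has

$$a\le\beta,\qquad b\le\theta b_j+\sum_{k>j}b_k.$$

It remains to bound $\theta b_j$, which is certainly at most $m_j$. Put $r=m_j/m_{j+1}$. Since $b_{j+1}\ge0$, (2) gives $(A_{j+1}-1)m_{j+1}\le A_{j+1}w$. Hence

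$$\begin{aligned}\theta b_j&\le\theta(1-A_j)m_j+\theta A_jw\\
&=r(1-\theta)(A_{j+1}-1)m_{j+1}+\theta A_jw\\
&\le r(1-\theta)A_{j+1}w+\theta A_jw\ \le\ rw.\qquad∎\end{aligned}$$

**Theorem 2.** *Let $\Delta$ be convex.*

*(i) There is one randomized discriminant $L$ such that, for all $p\in\Delta$, all $0<\beta<1$ and all integers $n\ge1$,*

$$\mathcal E^\beta(L;p)\le(n+2)\max\Big(W(\beta),\frac1{n!}\Big).$$

*(ii) Given $\epsilon>0$ and $R\ge2$, there is one randomized discriminant $L$ such that, for all $p\in\Delta$ and $0<\beta<1/(1+\epsilon)$,*

$$\mathcal E^{(1+\epsilon)\beta}(L;p)\le\Big(R+3+\frac{\log(1+1/\epsilon)}{\log R}\Big)W(\beta).$$

**Proof.** (i) Use (3) with $m_k=1/k!$, and put $w=\max(W(\beta),1/n!)$. Note that $\sum_{k>n}m_k\le1/n!\le w$. If $j<n$, the right side of (4) is at most

$$(j+1)w+(n-j)w+w=(n+2)w.$$

If $j\ge n$, it is at most $\sum_{k\ge n}m_k\le2w$.

(ii) Take $m_k=R^{1-k}$, and apply Lemma 2 at level $(1+\epsilon)\beta$ with $w=W(\beta)$. This is permitted because $W$ is nonincreasing. The first term of (4) is at most $Rw$.

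For $k>j$ we have $a(\phi_k,p)>(1+\epsilon)\beta$. Inequality (2) at level $\beta$ then forces $m_k\le(1+1/\epsilon)w$. At most $1+\log(1+1/\epsilon)/\log R$ of these $m_k$ exceed $w$, and the others sum to at most $2w$. ∎

## IV. Sharpness of the Bound

We construct a family with $n$ special points. A classifier who knows the pair needs to give up only one of them. Nested tests must give up nearly all of them.

**Theorem 3.** *Let $0<\beta<1$, let $n\ge1$ be an integer, let $R\ge1$, and suppose*

$$0<w\le\tfrac12(1-\beta)(2R)^{-n}.$$

*There is a set $\Delta$, the convex hull of $n+1$ pairs on $2n+2$ points, for which $W(\beta)\le w$ and*

$$V\big((1+\epsilon)\beta\big)\ \ge\ \frac{nR}{n+R}\,w-\frac\epsilon2\qquad\text{whenever }\epsilon\ge0,\ (1+\epsilon)\beta<1.$$

**Proof.** Put

$$\eta_k=\tfrac12(1-\beta)(2R)^{k-n}\quad(0\le k\le n),\qquad \mu_k=2\eta_{k-1}=\eta_k/R\quad(1\le k\le n).$$

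The points are $o,y,c_1,\dots,c_n,z_1,\dots,z_n$. Define the pairs as follows.

| pair | type 1 masses | type 2 masses |
|---|---|---|
| $p^0$ | $\beta$ at $c_1$ | $w/\mu_1$ at $c_1$, and $w$ at every $z_k$ |
| $p^k$, $1\le k\le n$ | $\beta$ at $c_k$, and $\beta\eta_k$ at $z_k$ | $w/\mu_k$ at $c_k$ |

The remaining type 1 mass is placed at $o$ and the remaining type 2 mass at $y$. These remainders are nonnegative because $\eta_k\le(1-\beta)/2$, $\mu_k\ge2w$ and $nw\le1/2$.

Write $A=a/\beta$ and $B=b/w$. By Theorem 1(i), to prove $W(\beta)\le w$ it suffices to find, for each $\mu>0$, a test with $A+\mu B\le1+\mu$ under all $n+1$ pairs. Let $j$ be the least index in $\{1,\dots,n\}$ with $\mu\le\eta_j$, or $j=n$ if there is none. Take the indicator of

$$\{y,c_1,\dots,c_j\}\cup\{z_k:k\ne j\}.$$

Its normalized errors are

$$(A,B)=\begin{cases}(1,1)&\text{under }p^0,\\(1+\eta_k,\,0)&\text{under }p^k,\ 1\le k<j,\\(1,0)&\text{under }p^j,\\(\eta_k,\,1/\mu_k)&\text{under }p^k,\ k>j.\end{cases}$$

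In the second case $\eta_k<\mu$. In the fourth, $\eta_k\le1/2$ and $\mu\le\eta_{k-1}=\mu_k/2$. So the required inequality holds in every case.

Now let a discriminant have error at most $\gamma$ on $\Delta$ at level $(1+\epsilon)\beta$. Put $C=(\gamma+\epsilon/2)/w$. Theorem 1(ii), at $\lambda=\mu_k\beta/w$, gives tests $\psi_1\le\dots\le\psi_n$ such that $\psi_k$ satisfies

$$A+\mu_kB\le1+\epsilon+\mu_k\gamma/w\le1+\mu_kC\qquad\text{on }\Delta.$$

Under $p^k$, the point $c_k$ contributes exactly 1 to the left side, whatever the value of $\psi_k(c_k)$. Hence $\eta_k\psi_k(z_k)\le\mu_kC$, and so

$$\psi_1(z_k)\le\psi_k(z_k)\le C/R.$$

For the test $\psi_1$ under $p^0$, the point $c_1$ again contributes exactly 1. Therefore

$$C\ \ge\ \sum_{k=1}^n\big(1-\psi_1(z_k)\big)\ \ge\ n(1-C/R),$$

which is $C\ge nR/(n+R)$. ∎

**Corollary 2.** *Fix $0<\beta<1$.*

*(i) Relation (1) holds. It remains true if $\Delta$ must satisfy (H) and the discriminants are the continuous nonrandomized functions.*

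*(ii) The least constant $K(\epsilon)$ such that $V((1+\epsilon)\beta)\le K(\epsilon)W(\beta)$ for every convex $\Delta$ satisfies $K(\epsilon)\sim\ell(\epsilon)$ as $\epsilon\to0$.*

**Proof.** (i) By Stirling's formula, the least $n$ with $n!\ge1/w$ is asymptotic to $\ell(w)$. Theorem 2(i) thus gives the upper bound. For the lower bound put $N=\log(1/w)$, and apply Theorem 3 with

$$\epsilon=0,\qquad R=N,\qquad n=\Big\lfloor\frac{N-\log(2/(1-\beta))}{\log 2N}\Big\rfloor.$$

Then $nR/(n+R)\sim n\sim\ell(w)$.

In the restricted setting, the upper bound follows from part B of the Appendix. The lower bound follows from part A, applied to the family of Theorem 3 with $(1-1/N)w$ in place of $w$.

(ii) Put $N=\log(1/\epsilon)$. For the upper bound use Theorem 2(ii) with $R=N/(\log N)^2$. For the lower bound use Theorem 3 with $w=\epsilon$ and with $n,R$ as in (i). ∎

## V. Application - Fixed Thresholds and the Mixture Problem

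The problem of Section I has two features: the threshold follows the pair, and the two densities vary together. We remove them one at a time.

### A. Fixed Thresholds

**Theorem 4.** *Let $0<w<1$. If $\Delta$ is convex and $W(\beta)\le w$, a single test has $a\le\beta$ and $b\le2\sqrt w$ on $\Delta$. If $\sqrt w\le1-\beta$, there is a segment with $W(\beta)\le w$ on which every test having $a\le\beta$ for all pairs has $b\ge\sqrt w$ for some pair.*

**Proof.** Put $r=\sqrt w$. The test $\phi$ of Lemma 1 with $m=r$ has $b\le r$ and $a\le\beta/(1-r)$. Hence $(1-r)\phi$ has the required errors.

For the second assertion take, on three points,

$$p_1=\Big(\beta,\frac{\beta r}{1-r},1-\frac\beta{1-r}\Big),\quad p_2=(1,0,0),\qquad q_1=(0,0,1),\quad q_2=(1-r,r,0).$$

For the pair $(1-t)p+tq$, decide type 2 on $\{1\}$ if $t\le r$, and on $\{1,2\}$ if $t>r$. In both cases $a\le\beta$ and $b\le r^2$. On the other hand, $a(\phi,p)\le\beta$ implies $(1-r)\phi(1)+r\phi(2)\le1-r$, which says that $b(\phi,q)\ge r$. ∎

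### B. Product Sets

**Theorem 5.** *Let $\Delta=\Delta_1\times\Delta_2$, with both factors convex. Then $V=W$. For every $C>e$, one randomized discriminant satisfies*

$$\mathcal E^\beta(L;p)\le C\,W(\beta)\qquad\text{for all }\beta\text{ and all }p\in\Delta.\tag{5}$$

*For every $C<e$ there is an instance of Example 1 in which no discriminant satisfies (5).*

**Proof.** We first recall the classical equality. Let $\bar a(\phi)$ and $\bar b(\phi)$ be the suprema of the two errors over $\Delta$. They are convex and weak\* lower semicontinuous. The points of $[0,1]^2$ which dominate some $(\bar a(\phi),\bar b(\phi))$ therefore form a compact convex set. On a product, $(*)$ reads $\bar a+\lambda\bar b\le\beta+\lambda\gamma$. The separation argument of Theorem 1(i) now gives a test with $\bar a\le\beta$ and $\bar b\le W(\beta)$. Hence $V=W$.

For $m>0$, let $\phi_m$ minimize $\bar a$ subject to $\bar b\le m$, with $\phi_m=0$ when $m\ge1$. Then $\bar a(\phi_m)\le\beta$ whenever $m\ge W(\beta)$. Fix an integer $M\ge1$, draw $I$ uniformly from $\{1,\dots,M\}$ independently of $U$, and put

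$$G=\{e^{k+I/M}:k\in\mathbb Z\},\qquad L=\inf\{m\in G:\phi_m(x)<U\}.$$

Given $w>W(\beta)$, decide type 2 when $L\ge ew$. Since $G$ always meets $[w,ew)$, this test has $a\le\beta$. Also

$$b\ \le\ E\sum_{m\in G,\ m<ew}m\ \le\ \frac{ew}{M(1-e^{-1/M})}.$$

Taking $M$ large and letting $w\downarrow W(\beta)$ proves (5).

For the last assertion, put $\rho=1+1/M$ and $K=\rho^M$. Take $0<\delta<1/(2n)$ and $\beta_k=\frac12+\delta^{k+1}$ for $0\le k\le n$. The points are $o,y,z_1,\dots,z_n$.

The known density $p_2$ has mass $\kappa\rho^k$ at $z_k$ and the rest at $y$. We choose $\kappa>0$ so small that $e\kappa\rho^n\le\delta^{n+1}p_2(y)$. The set $\Delta_1$ consists of the mixtures of $q^1,\dots,q^n$. Here $q^j$ has mass $1-\beta_{j-1}$ at $o$, mass $\beta_{j-1}-\beta_k$ at each $z_k$ with $k\ge j$, and the rest at $y$. Deciding type 1 exactly on $\{o,z_k\}$ shows that $W(\beta_k)\le\kappa\rho^k$.

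Suppose (5) holds with $C<e$. Let $\psi_j$ be the largest threshold test having $a\le\beta_j$ under every $q^i$. It is the largest such test for one individual $q^i$, so it has $b\le C\kappa\rho^j$. In particular $1-\psi_j(y)\le\delta^{n+1}$. The numbers $u_k^j=1-\psi_j(z_k)$ are nondecreasing in $j$, and

$$\sum_k\rho^{k-j}u^j_k\le C,\qquad \sum_{k\ge j}u_k^j\ge1-2\delta.\tag{6}$$

The second inequality follows from the level constraint under $q^j$, which gives

$$\beta_j\ge\beta_{j-1}-\delta^j\sum_{k\ge j}u^j_k-\delta^{n+1}.$$

System (6) is a fractional bidding problem, for which the constant $e$ is known [7]. We include a short argument. Put $h_k=u_k^k\in[0,1]$. Then $u_k^j\ge h_k$ for $k<j$, and $u_k^j\le h_k$ for $k\ge j$. Thus (6) gives

$$C\ge(1-2\delta)K+\sum_{k=1}^n f(k-j)h_k,\qquad f(i)=\begin{cases}\rho^i,&i<0,\\-(K-\rho^i)_+,&i\ge0.\end{cases}$$

The two parts of $f$ sum to $M$ and $-M$, so $\sum_{i\in\mathbb Z}f(i)=0$. Moreover, for each $i$, at most $|i|$ values $k\in[1,n]$ have $k-i\notin[1,n]$. Averaging over $j=1,\dots,n$ therefore gives

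$$C\ge(1-2\delta)K-\frac1n\sum_{i\in\mathbb Z}|i\,f(i)|.$$

The right side is as close to $e$ as we please if first $M$ and then $n$ are large. This is a contradiction. ∎

## Appendix

**A. Normal mixtures.** Let $\Delta$ be the convex hull of finitely many pairs on a finite set of integers, with $W(\beta)<1-\beta$. Add independent $N(0,\sigma^2)$ noise to the observation. The resulting family is convex and satisfies (H). Call its values $W_\sigma$ and $V_\sigma$.

A discriminant for the new family is a randomized discriminant for the old one, with the same errors. Hence $V_\sigma\ge V$.

Given $\delta>0$, rounding recovers the original observation with probability at least $1-\delta$ when $\sigma$ is small. Each new pair then admits a test with $a\le\beta+\delta$ and $b\le W(\beta)+\delta$. Multiplying this test by $\beta/(\beta+\delta)$ gives

$$W_\sigma(\beta)\le W(\beta)+\delta+\delta/\beta.$$

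For small $\delta$ this is less than $1-\beta$, so no likelihood ratio is constant. The ratios are analytic, so their level sets are null and the exact thresholds required in [1] exist. For any class of discriminants allowed there, the max-min error equals $W_\sigma(\beta)$ and the min-max error is at least $V(\beta)$.

**B. Polynomial discriminants.** Assume (H). We show that, for every discriminant $L$ and $0<\delta<\beta$, there is a nonconstant polynomial $P$ with

$$\mathcal E^\beta(P;p)\le\mathcal E^{\beta-\delta}(L;p)+\delta\qquad\text{for all }p\in\Delta.\tag{7}$$

By Scheffé's lemma, the densities $f$ occurring in $\Delta$ form a compact subset of $L^1$. The following three approximations can therefore be made uniformly in $f$.

First, choose $n$ so that the threshold tests of $L$ satisfy $\int(\chi_{i/n}-\chi_{(i-1)/n})f\le\delta/3$ for $1\le i\le n$.

Second, choose finitely many disjoint cubes such that each $f$ is within $\delta/3$, in $L^1$, of a function which is constant on each cube and zero elsewhere. In each cube $Q$, take nested slabs of volumes $\int_Q\chi_{i/n}$. Their unions over $Q$ are sets $S_1\subset\dots\subset S_n$ with

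$$\Big|\int_{S_i}f-\int\chi_{i/n}f\Big|\le\delta/3.$$

Third, let $h=\sum_i1_{S_i}$. Choose a compact set $F$ on which $h$ is continuous and whose complement has probability at most $\delta/3$ under every $f$. By the Stone-Weierstrass theorem there is a nonconstant polynomial $P$ with $|P-h|<1/2$ on $F$.

On $F$ the set $\{P>n-i+\frac12\}$ coincides with $S_i$. Each $\chi_s$ thus has both errors within $\delta$ of those of a threshold test of $P$, and (7) follows. The level sets of $P$ are null, so no randomization is needed at its threshold.

Finally, multiplying tests by $1-\delta/\beta$ shows that $W(\beta-\delta)\le W(\beta)+\delta/\beta$. Apply (7) to the discriminant of Theorem 2(i) and let $\delta\to0$. We obtain, for every integer $n\ge1$,

$$\inf_P\sup_{p\in\Delta}\mathcal E^\beta(P;p)\le(n+2)\max\Big(W(\beta),\frac1{n!}\Big).$$
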